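# A Free Uncertainty Principle for Differentially Private Matrix Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to release a $d\times d$ covariance matrix privately is to add a Gaussian matrix. We determine the least possible error for this task as $d\to\infty$, with its leading constant, over all mechanisms and in every unitarily invariant norm. We first prove a central limit theorem for a family of non-Gaussian matrix noises. It has no exceptional directions, so it is a worst-case privacy guarantee, and its privacy parameter is determined by the free Fisher information of the noise spectrum. We then show that no mechanism does better. Under $(\varepsilon,\delta)$-differential privacy, the optimal operator-norm error is $(\pi/\sqrt6+o(1))\,\sigma\sqrt d$, where $\sigma$ is the Gaussian noise multiplier. It is attained by noise with uniformly spread eigenvalues, and every Gaussian noise is worse. Under pure differential privacy, the nuclear-norm mechanism is asymptotically optimal in all unitarily invariant norms at once. Under exact Gaussian differential privacy, the Gaussian mechanism is asymptotically optimal in operator norm.

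## 1 Introduction

A basic task in differential privacy (DP) [DMNS06] is to release the matrix
$$\Sigma(D)=\sum_{x\in D}xx^T .$$
Here $D$ is a finite collection of vectors in the unit ball of $\mathbb R^d$, and neighboring datasets differ by adding or removing one vector. We measure accuracy by
$$\mathrm{err}_N(M)=\sup_D\ \mathbb E\,N\big(M(D)-\Sigma(D)\big),$$
where $N$ is a unitarily invariant norm, normalized so that $N(I)=1$. The main example is the operator norm, which controls the error in eigenvalues and principal components.

The standard solution adds a symmetric Gaussian matrix [DTTZ14]. Let $\sigma=\sigma(\varepsilon,\delta)$ be the least standard deviation for which Gaussian noise makes a scalar query of sensitivity one $(\varepsilon,\delta)$-DP. The isotropic Gaussian mechanism then has operator-norm error $(\sqrt2+o(1))\,\sigma\sqrt d$.

Dong, Su and Zhang [DSZ21] gave a reason to expect that Gaussian noise is hard to beat in high dimensions. For a class of log-concave noises, they showed that privacy in most directions is asymptotically Gaussian, with a parameter set by the Fisher information. The Cramér–Rao inequality then singles out Gaussian noise for the $\ell_2$ loss. As they stress, the exceptional directions prevent this from being a privacy guarantee. They also ask which noise is best for the $\ell_\infty$ loss, whose matrix counterpart is the operator norm. Two questions arise.

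- **(Q1)** Can non-Gaussian noise obey such a central limit theorem in *every* direction?
- **(Q2)** Among *all* private mechanisms, which one is optimal for a given matrix norm, and what is its error?

Our mechanism samples a Gaussian matrix, keeps its eigenvectors, and moves its eigenvalues by a smooth increasing function. For a law $\nu$ on $\mathbb R$ with density $\rho$, Voiculescu's *free Fisher information* is
$$\mathcal I(\nu)=\frac{4\pi^2}{3}\int\rho^3 .$$
It is infinite if $\nu$ has no density.

**Theorem 1.1** (Central limit theorem; informal version of Theorem 3.1). *Suppose the eigenvalues of this noise, divided by $\sqrt{d/2}$, have limiting law $\nu$. Adding it to any symmetric-matrix query of Frobenius sensitivity one is asymptotically $\sqrt{\mathcal I(\nu)}$-Gaussian differentially private (GDP), uniformly over all neighboring datasets.*

A converse holds for arbitrary noise. Together they reduce (Q2) to a problem about laws on the real line. Let $N(\nu)$ be the norm of a matrix whose spectrum follows $\nu$, defined precisely in Section 2, and put
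$$c(N)=\inf\{N(\nu):\mathcal I(\nu)\le1\}.$$
Throughout, $\varepsilon,\mu>0$ are fixed and $d\to\infty$. Both $N$ and $\delta$ may depend on $d$. The threshold $\delta_0(\varepsilon)>0$ below is explicit and exceeds $0.03$ for $\varepsilon\le5$.

**Theorem 1.2.** *If $\delta\le\delta_0(\varepsilon)$ and $\log(1/\delta)=o(d)$, then*
$$\inf_{M\text{ is }(\varepsilon,\delta)\text{-DP}}\mathrm{err}_N(M)=(1+o(1))\,c(N)\,\sigma\sqrt{d/2}.$$
*For the normalized Schatten $p$-norm, $c(N)\to c_p$, where $c_\infty=\pi/\sqrt3$ and, for $1\le p<\infty$,*
$$c_p=\frac{2\pi}{z_p}\Big(\frac2{3p+2}\Big)^{1/p}\Big(\frac p{3p+2}\Big)^{1/2},\qquad z_p=\int_{-1}^1\sqrt{1-|x|^p}\,dx .$$

Up to scaling, the optimal spectral density is proportional to $\sqrt{1-|x|^p}$. This is the semicircle of a Gaussian matrix only when $p=2$. For the operator norm it is uniform.

Other privacy notions have different optimizers. Let $\nu_*$ be the law with density $\pi^{-2}\operatorname{arccosh}(\pi/|x|)$ on $[-\pi,\pi]$.

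**Theorem 1.3.**

1. *If $\delta=0$, or more generally $\log(1/\delta)/d\to\infty$, the least error of an $(\varepsilon,\delta)$-DP mechanism is $(1+o(1))N(\nu_*)\,d/(2\varepsilon)$. Noise with density proportional to $e^{-\varepsilon\operatorname{tr}|Z|}$ attains it for all $N$ simultaneously.*
2. *The least operator-norm error of a $\mu$-GDP mechanism is $(1+o(1))\sqrt{2d}/\mu$. The same holds for $(\mu^2/2)$-zero-concentrated DP (zCDP).*

| Privacy | Optimal operator-norm error | Optimal spectrum |
|---|---|---|
| $(\varepsilon,\delta)$-DP, $\log(1/\delta)=o(d)$ | $\pi\sigma\sqrt{d/6}$ | uniform |
| $\mu$-GDP | $\sqrt{2d}/\mu$ | semicircle |
| $\varepsilon$-DP | $\pi d/(2\varepsilon)$ | $\nu_*$ |

Gaussian noise of any covariance that is $(\varepsilon,\delta)$-DP is also $\sigma^{-1}$-GDP. The first row therefore beats every Gaussian noise. The first two rows also show that asymptotic GDP, the notion used in [DSZ21], and exact GDP have different optimal mechanisms.

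As in [DSZ21], the error is a supremum over datasets of all sizes. For fixed $\delta$, the lower bound needs only datasets of size $\omega(d^2)$, and this order cannot be reduced in general (Remark B.2). Our other lower bounds use much larger datasets. For noise-addition mechanisms the size plays no role.

**Related work.** Earlier results either lose constant factors or concern the squared Euclidean loss.

| References | Loss | Mechanisms | Sharp constant |
|---|---|---|---|
| [DSZ21] | $\ell_2$ | a class of log-concave noises | in most directions |
| [WBP26] | $\ell_2$ | noise addition | for fixed $\delta$ |
| [NT24] | entrywise $\ell_p$ | unbiased | no |
| [dN25, Set26] | Schatten norms | pure DP | no |
| This work | unitarily invariant norms | all | yes |

The closest sharp result is due to Wei, Bienstock and Polychroniadou [WBP26]. They show that Gaussian noise is asymptotically optimal for mean squared error when the query can move in every Euclidean direction. We use their tangent-line argument to rule out random noise scales.

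The noise in Theorem 1.3(1) is a $K$-norm mechanism [HT10]. Its error for covariance matrices, and its optimality up to constant factors, were studied in [dN25, Set26]. For vectors under the $\ell_\infty$ loss, Gaussian noise is known to be suboptimal [GKM21, DK22]. Minimizers of the classical Fisher information arise for scalar queries under many compositions [AAC+23].

## 2 ROC Functions and Free Fisher Information

**ROC functions.** Let $T[P,Q](\alpha)$ be the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $G_\mu(\alpha)=1-\Phi(\Phi^{-1}(\alpha)+\mu)$.

A mechanism is $\mu$-GDP if its outputs on neighbors have ROC function at least $G_\mu$ [DRS22]. This implies $(\mu^2/2)$-zCDP. The latter bounds the Rényi divergence of each order $\alpha>1$ by $\alpha n^2\mu^2/2$ for datasets at distance $n$ [BS16].

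Gaussian noise with multiplier $s$ is $(\varepsilon,\delta)$-DP exactly when $\delta\ge\Delta(s)$ [BW18], where
$$\Delta(s)=\Phi\big(\tfrac1{2s}-\varepsilon s\big)-e^\varepsilon\Phi\big(-\tfrac1{2s}-\varepsilon s\big),\qquad \Delta'(s)=-s^{-2}\phi\big(\varepsilon s-\tfrac1{2s}\big).\tag{1}$$
Thus $\Delta(\sigma)=\delta$ and $\Delta(0)=1$. We set $\delta_0(\varepsilon)=\min\{1/5,\Delta(1/2)\}$.

**Spectra and norms.** Write $\nu(f)=\int f\,d\nu$, and let $\|\nu\|_p$ be the $L^p(\nu)$ norm of the identity function. The empirical law of the eigenvalues of $X$ is $\nu_X$.

Let $q_\nu$ be the nonincreasing quantile function of $|x|$ under $\nu$, and put
$$a_\nu(\alpha)=\frac1\alpha\int_0^\alpha q_\nu=\min_{b\ge0}\Big\{b+\frac1\alpha\nu\big((|x|-b)_+\big)\Big\}.\tag{2}$$
Define $N(\nu)$ as the norm of the diagonal matrix with entries $d\int_{(i-1)/d}^{i/d}q_\nu$. Then $N(X)=N(\nu_X)$. Ky Fan's dominance theorem gives $\|\nu\|_1\le N(\nu)\le\|\nu\|_\infty$ and
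$$a_{\nu'}\le a_\nu+\eta\ \Longrightarrow\ N(\nu')\le N(\nu)+\eta.\tag{3}$$

**Free Fisher information.** Let $f^{[1]}(x,y)=\frac{f(x)-f(y)}{x-y}$, equal to $f'(x)$ on the diagonal. Define
$$\mathcal D_\nu(f)=\iint f^{[1]}\,d\nu\,d\nu,\qquad g_\nu(z)=\int\frac{d\nu(x)}{z-x}.$$
Note that $\mathcal D_\nu\big(\frac1{z-\cdot}\big)=g_\nu(z)^2$. The next formula is known [Voi93, Voi98, MS17]. We include a proof that does not assume compact support.

**Lemma 2.1.** $\mathcal I(\nu)=\sup\{\mathcal D_\nu(f)^2: f\in C_c^\infty,\ \operatorname{Var}_\nu f\le1\}$.

## 3 Central Limit Theorem

Let $H$ be the real symmetric matrix with density proportional to $e^{-d\operatorname{tr}H^2/4}$. Then $\sqrt{d/2}\,H$ is standard Gaussian for the Frobenius norm. The law $\nu_H$ converges to the semicircle law, whose density is $\mathrm{sc}(x)=\sqrt{4-x^2}/(2\pi)$. The extreme eigenvalues converge to $\pm2$ in $L^1$.

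Call a smooth function $\psi:\mathbb R\to\mathbb R$ *admissible* if $\psi'>0$ and $\psi'$ is constant outside a compact set. Let $\nu_\psi$ be the image of the semicircle law under $\psi$. Our noise is
$$W_\psi=\sqrt{d/2}\,\big(\psi(H)+d^{-1/4}\zeta I\big),$$
where $\zeta$ is an independent standard normal. Sampling it takes one eigendecomposition. The small multiple of the identity protects the trace, which would otherwise be an exceptional direction.

**Theorem 3.1.** *Let $\psi$ be admissible and $m>\sqrt{\mathcal I(\nu_\psi)}$. There is $c>0$ such that for all large $d$, every symmetric $A$, and every $\alpha\in[0,1]$,*
$$T[W_\psi,W_\psi+A](\alpha)\ \ge\ G_{m\|A\|_F}\big(\max\{\alpha,e^{-cd}\}\big)-e^{-cd}.$$

The next lemma shows that admissible functions approximate every spectrum we need.

**Lemma 3.2.** *Let $\nu_d\to\nu$ weakly, and let $N=N_d$ be any sequence of normalized unitarily invariant norms.*

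1. *If $\nu'$ has compact support and $a_{\nu'}\le a_\nu$, then $N(\nu_d)\ge N(\nu')-o(1)$.*
2. *If $\|\nu_d\|_\infty\to\|\nu\|_\infty<\infty$, then $N(\nu_d)=N(\nu)+o(1)$.*
3. *If $\mathcal I(\nu)<\infty$ and $\eta>0$, some admissible $\psi$ satisfies $\mathcal I(\nu_\psi)\le(1+\eta)\mathcal I(\nu)$ and $N(\nu_\psi)\le N(\nu_d)+\eta$ for all large $d$.*

We turn to the converse. A random symmetric matrix $Z$ is an *$(\varepsilon,\delta)$-noise* if
$$\mathbb P(Z\pm uu^T\in E)\le e^\varepsilon\,\mathbb P(Z\in E)+\delta$$
for all unit vectors $u$ and events $E$. It is a *$\mu$-noise* if $D_\alpha(Z+nuu^T\,\|\,Z)\le\alpha n^2\mu^2/2$ for all unit $u$, integers $n$ and $\alpha>1$, where $D_\alpha$ is the Rényi divergence. An averaging argument in the spirit of [BDKT12] reduces all mechanisms to these, with no loss.

**Lemma 3.3.** *If $M$ is $(\varepsilon,\delta)$-DP and has finite error, there is an $(\varepsilon,\delta)$-noise $Z$ with $\mathbb E N(Z)\le\mathrm{err}_N(M)$. The same holds for $(\mu^2/2)$-zCDP and $\mu$-noises.*

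A *weight* for $\nu$ is a smooth positive function $w$, constant outside a compact set, with $\nu(w)=1$.

**Theorem 3.4.** *Let $X_d=Z_d/s_d$, and suppose that $\nu_{X_d}$ converges in distribution to a random law $\nu$. In (a)–(c), $Z_d$ is an $(\varepsilon,\delta_d)$-noise and $k_d=\log(1/\delta_d)$.*

- *(a) If $\delta_d\to\delta>0$ and $s_d=\sqrt{d/2}$, then $\mathbb E\,\Delta\big(\mathcal I(\nu)^{-1/2}\big)\le\delta$.*
- *(b) If $k_d\to\infty$, $k_d=o(d)$ and $s_d=\sqrt{k_dd}/\varepsilon$, then $\mathcal I(\nu)\le1$ almost surely.*
- *(c) If $k_d/d\to\infty$ and $s_d=d/(2\varepsilon)$, then almost surely $|\mathcal D_\nu(w)|\le1$ for all weights $w$.*
- *(d) If $Z_d$ is a $\mu$-noise and $s_d=\sqrt{d/2}/\mu$, then almost surely $\mathcal D_\nu(w)^2\le-2\nu(\log w)$ for all weights $w$.*

No smoothness, symmetry or log-concavity of the noise is assumed. Part (a) shows in particular that the threshold $\sqrt{\mathcal I(\nu_\psi)}$ in Theorem 3.1 is exact.

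## 4 Privacy-Accuracy Trade-off via Free Uncertainty Principles

Each constraint in Theorem 3.4 forces the spectrum to spread out.

**Theorem 4.1.**

1. *For $1\le p\le\infty$ and $\mathcal I(\nu)<\infty$, we have $\|\nu\|_p^2\,\mathcal I(\nu)\ge c_p^2$. Equality holds for the density $\rho_p=\sqrt{1-|x|^p}/z_p$ on $[-1,1]$, read as uniform when $p=\infty$.*
2. *If $\|\nu\|_1<\infty$ and $|\mathcal D_\nu(w)|\le1$ for all weights, then $a_\nu\ge a_{\nu_*}$.*
3. *If $\mathcal D_\nu(w)^2\le-2\nu(\log w)$ for all weights, then $\|\nu\|_\infty\ge2$.*

The case $p=2$ of part 1 is Voiculescu's free Cramér–Rao inequality. For other $p$ it is a classical Thomas–Fermi minimization.

*Proof of part 1.* For $p=\infty$, Hölder's inequality gives $\int\rho^3\ge(2\|\nu\|_\infty)^{-2}$, which is the claim.

For $p<\infty$, beta integrals give $\int|x|^p\rho_p=\frac2{3p+2}$ and $\int\rho_p^3=z_p^{-2}\frac{3p}{3p+2}$. This is the equality case. The product in the statement is scale invariant, so we may assume $\int|x|^p\rho=\int|x|^p\rho_p$. Now
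$$\rho^3\ge\rho_p^3+3z_p^{-2}(1-|x|^p)(\rho-\rho_p).$$
This holds by convexity on $[-1,1]$, and elsewhere because the right side is nonpositive. Integrating gives $\int\rho^3\ge\int\rho_p^3$. ∎

*Proof of part 2.* Fix $z$ in the upper half-plane and let $f(x)=|z-x|^{-2}$. This is a uniform $C^1$ limit of positive multiples of weights, so $|\mathcal D_\nu(f)|\le\nu(f)$. Since $f=-\operatorname{Im}(z-x)^{-1}/\operatorname{Im}z$, we have
$$\mathcal D_\nu(f)=-\frac{\operatorname{Im}\big(g_\nu(z)^2\big)}{\operatorname{Im}z}=2\operatorname{Re}g_\nu(z)\cdot\nu(f).$$
By the open mapping theorem, $g_\nu$ therefore takes values in the half-strip $\{|\operatorname{Re}|<\frac12,\ \operatorname{Im}<0\}$. Hence $\omega=\pi/\sin(\pi g_\nu)$ maps the upper half-plane to itself, and $\omega(iy)/(iy)\to1$ as $y\to\infty$.

The law $\nu_*$ is the average over $t\in[0,1]$ of the arcsine laws on $[-\pi t,\pi t]$. So
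$$g_{\nu_*}(z)=\int_0^1\frac{dt}{\sqrt{z^2-\pi^2t^2}}=\frac1\pi\arcsin\frac\pi z,\qquad g_\nu=g_{\nu_*}\circ\omega.\tag{4}$$

For real $x$, Nevanlinna's theorem shows that $1/(\omega-x)$ is the Cauchy transform of a probability law $\kappa_x$. These are the Aleksandrov–Clark measures of $\omega$. By (4), $\nu=\int\kappa_x\,d\nu_*(x)$, so $\kappa_x$ has a finite mean for $\nu_*$-almost every $x$. That mean equals
$$\lim_{y\to\infty}\big(iy-\omega(iy)+x\big)=x+m_0,$$
with $m_0$ independent of $x$.

For even convex $h$, Jensen's inequality and the symmetry of $\nu_*$ now give $\nu(h)\ge\int h(x+m_0)\,d\nu_*\ge\nu_*(h)$. Apply this in (2). ∎

*Proof of part 3.* We may assume that $\nu$ has compact support. Let $b$ be its right endpoint and $m_0$ its mean. For $z>b$, put $U(z)=\int\log(z-x)\,d\nu$ and $g=g_\nu(z)=U'(z)$.

Take a weight equal to $1/(g\cdot(z-x))$ near the support. It has $\mathcal D_\nu(w)=g$, so the hypothesis reads
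$$U\ge\Psi(g),\qquad \Psi(t)=t^2/2-\log t\ \ge\ 1/2.$$
Since $U$ is strictly increasing, $U>1/2$ on $(b,\infty)$. Let $\gamma(z)\in(0,1)$ solve $\Psi(\gamma)=U$. As $\Psi$ decreases on $(0,1]$, we have $g\ge\gamma$. Differentiating $\Psi(\gamma)=U$ gives
$$(\gamma+1/\gamma)'=g/\gamma\ge1.$$

As $z\to\infty$, we have $1/\gamma=e^{U-\gamma^2/2}=z-m_0+O(1/z)$. Thus $\gamma+1/\gamma-z$ is nondecreasing with limit $-m_0$. It follows that $2\le\gamma+1/\gamma\le z-m_0$ for all $z>b$, so $b\ge m_0+2$. By reflection, the left endpoint is at most $m_0-2$. ∎

We can now prove the main theorems. It suffices to prove each asymptotic statement along a further subsequence of any given subsequence, so we pass to subsequences freely.

*Proof of Theorem 1.2.* By Theorem 4.1(1), $c_1\le c(N)\le c_\infty$. By scaling, $N(\nu)\ge c(N)\,\mathcal I(\nu)^{-1/2}$ for every $\nu$. Also $\sigma\ge1/2$, because $\delta\le\delta_0(\varepsilon)$.

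**Upper bound.** Choose $\nu_d$ with $\mathcal I(\nu_d)\le1$ and $N(\nu_d)=c(N)+o(1)$. Their first moments are bounded and their densities are bounded in $L^3$. So a subsequence converges to a law $\nu$ with $\mathcal I(\nu)\le1$. For $\eta>0$, Lemma 3.2(3) gives an admissible $\psi$ with
$$\mathcal I(\nu_\psi)\le1+\eta,\qquad N(\nu_\psi)\le c(N)+\eta+o(1).\tag{5}$$

Add the noise $(1+\eta)^2\sigma W_\psi$. By Theorem 3.1 with $m=1+\eta$, this is $(\varepsilon,\delta')$-DP for
$$\delta'=\Delta((1+\eta)\sigma)+(1+e^\varepsilon)e^{-cd}.$$
The ratio $\Delta((1+\eta)s)/\Delta(s)$ is continuous and less than one on $[1/2,\infty)$, and it tends to zero by (1). It is therefore bounded away from one. Since $e^{-cd}=o(\delta)$, we get $\delta'\le\delta$ for large $d$.

By Lemma 3.2(2) and uniform integrability, the error is $(1+\eta)^2\sigma\sqrt{d/2}\,(N(\nu_\psi)+o(1))$. Use (5) and let $\eta\to0$.

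**Schatten norms.** Here $N(\nu)\le\|\nu\|_p$ by Jensen's inequality, so $c(N)\le c_p$. Conversely, in (5) we have $N(\nu_\psi)\to\|\nu_\psi\|_p\ge c_p/\sqrt{1+\eta}$. Hence $c(N)\to c_p$.

**Lower bound.** Apply Lemma 3.3 to nearly optimal mechanisms. Assume that $\delta_d$ converges, and scale the noise as in Theorem 3.4(a) or (b) according to the limit. In case (b), the bound $\Delta(s)\le\Phi(\frac1{2s}-\varepsilon s)$ gives
$$s_d\ge(1-o(1))\,\sigma\sqrt{d/2}.\tag{6}$$

By the upper bound, $\mathbb E\|\nu_{X_d}\|_1\le\mathbb E N(X_d)$ is bounded. So along a subsequence, and after a Skorokhod coupling, $\nu_{X_d}\to\nu$ almost surely. Lemma 3.2(3) and Fatou's lemma give
$$\liminf\ \mathbb E N(X_d)/c(N)\ \ge\ \mathbb E\,\mathcal I(\nu)^{-1/2}.$$
In case (b) the right side is at least one, and (6) finishes the proof.

In case (a), let $\delta$ and $\sigma$ denote the limiting values. By (1), $\Delta$ is concave and then convex, with inflection point at most $8^{-1/2}<\sigma$. Its tangent line at $\sigma$ has intercept at most $\delta+\phi(0)/\sigma\le1=\Delta(0)$. The tangent therefore lies below $\Delta$ on all of $[0,\infty)$. Theorem 3.4(a) yields
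$$\delta\ge\delta+\Delta'(\sigma)\big(\mathbb E\,\mathcal I(\nu)^{-1/2}-\sigma\big).$$
As $\Delta'(\sigma)<0$, we conclude that $\mathbb E\,\mathcal I(\nu)^{-1/2}\ge\sigma$. ∎

*Proof of Theorem 1.3.* The Gaussian mechanism gives the upper bound in part 2.

The noise $Z$ in part 1 is $\varepsilon$-DP by the triangle inequality, since $\operatorname{tr}|xx^T|\le1$. The eigenvalues of $X=2\varepsilon Z/d$ have joint density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\;e^{-\frac d2\sum_iV(\lambda_i)},\qquad V(x)=|x|.$$

We use the following fact about such ensembles [AGZ10, Theorem 2.6.1; BG13, Proposition 2.1]. Let $V$ be continuous with $V(x)/\log|x|\to\infty$. Suppose a law $\nu$ has a compact interval as its support, and that $V(x)-2\int\log|x-y|\,d\nu(y)$ is constant on this interval and strictly larger outside. Then $\nu_X\to\nu$, and the extreme eigenvalues converge to the endpoints, in probability.

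For $\nu_*$, the derivative of this function is $\operatorname{sgn}x-2\operatorname{Re}g_{\nu_*}(x+i0)$. By (4), it vanishes for $0<|x|<\pi$ and has the sign of $x$ for $|x|>\pi$. So the fact applies. Since $X$ is log-concave, Borell's lemma bounds $\mathbb E\|X\|_{\rm op}^2$ by a constant times the squared median of $\|X\|_{\rm op}$. This gives uniform integrability, and Lemma 3.2(2) shows that $\mathbb E N(X)=N(\nu_*)+o(1)$.

For the lower bounds, apply Lemma 3.3 and extract a limiting spectrum $\nu$ as in the previous proof. It has a finite mean almost surely. In part 1, Theorem 3.4(c), Theorem 4.1(2) and Lemma 3.2(1) give $N(X_d)\ge N(\nu_*)-o(1)$ almost surely, where $N(\nu_*)\ge\|\nu_*\|_1=1$. In part 2, Theorem 3.4(d) and Theorem 4.1(3) give $\liminf\|X_d\|_{\rm op}\ge2$. Fatou's lemma completes both proofs. ∎

## 5 Conclusions and Future Work

For matrix release, the approach of [DSZ21] leads to exact worst-case answers once the Fisher information is replaced by its free analogue. The optimal noise depends on both the norm and the privacy notion.

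Three problems remain open. When $\log(1/\delta)$ is proportional to $d$, Appendix B still constrains the spectrum, but we have not proved a matching upper bound. Under exact GDP, we have treated only the operator norm. Finally, when $\delta$ is much smaller than the reciprocal of the dataset size, data-dependent mechanisms might achieve different constants.

## Appendices Overview

Appendix A proves the central limit theorem, and Appendix B proves its converse. The supporting lemmas are proved in Appendix C.

## A Proof of Theorem 3.1

We show that, in any fixed direction, the second derivative of the negative log-density rarely exceeds $\mathcal I(\nu_\psi)$ by much. Stein's method then gives the ROC bound. Constants may depend on $\psi$ and $m$. Fix $m_1$ with $\sqrt{\mathcal I(\nu_\psi)}<m_1<m$.

**Step 1: the density.** This change of variables is familiar from random matrix theory [Shc14]. Let $X=\psi(H)$, $F=\psi^{-1}$ and $\ell=\log F^{[1]}$. The function $\ell$ and all its derivatives are bounded, and so is $(FF')'$.

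In the eigenbasis of $X$, the derivative of $X\mapsto F(X)$ multiplies entry $(i,j)$ by $F^{[1]}(\lambda_i,\lambda_j)$. Hence $X$ has a smooth density proportional to $e^{-\varphi}$, where $\varphi(X)=h(\lambda)$ and
$$h(\lambda)=\frac d4\sum_iF(\lambda_i)^2-\frac12\sum_{i,j}\ell(\lambda_i,\lambda_j)-\frac12\sum_i\log F'(\lambda_i).$$
For a law $\nu$, define
$$\xi_\nu(x)=F(x)F'(x)-2\int\partial_1\ell(x,y)\,d\nu(y),$$
and put $\hat\xi=\xi_{\nu_X}-F''/(dF')$. Then $\partial_ih=\frac d2\hat\xi(\lambda_i)$, and $\hat\xi'$ is bounded uniformly in $X$ and $d$.

Write $X=O\operatorname{diag}(\lambda)O^T$. For a symmetric $A_0$, let $B=O^TA_0O$. Second-order perturbation theory gives, almost surely,
$$\nabla^2\varphi[A_0,A_0]=\sum_{i,j}\partial_i\partial_jh\,B_{ii}B_{jj}+\sum_{i\ne j}\frac{\partial_ih-\partial_jh}{\lambda_i-\lambda_j}B_{ij}^2 .$$
Substituting and applying Cauchy–Schwarz, we obtain
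$$\begin{aligned}\frac2d\nabla^2\varphi[A_0,A_0]&=\sum_{i,j}\hat\xi^{[1]}(\lambda_i,\lambda_j)B_{ij}^2-\frac2d\sum_{i,j}\partial_1\partial_2\ell(\lambda_i,\lambda_j)B_{ii}B_{jj}\\&\le\sum_{i,j}\hat\xi^{[1]}(\lambda_i,\lambda_j)B_{ij}^2+C\sum_iB_{ii}^2=:Q.\end{aligned}\tag{7}$$

**Step 2: the limit.** Let $\nu=\nu_\psi$. The semicircle law satisfies $\int xk(x)\,\mathrm{sc}(x)\,dx=\mathcal D_{\rm sc}(k)$ for smooth $k$. Taking $k=(fF')\circ\psi$ gives
$$\nu(fFF')=\iint\frac{(fF')(x)-(fF')(y)}{F(x)-F(y)}\,d\nu\,d\nu .$$
By symmetrization, $2\iint f(x)\partial_1\ell(x,y)\,d\nu\,d\nu$ equals the same double integral minus $\mathcal D_\nu(f)$. Thus $\nu(f\xi_\nu)=\mathcal D_\nu(f)$ for all smooth $f$. In particular $\nu(\xi_\nu)=0$, and Lemma 2.1 gives
$$\mathcal D_\nu(\xi_\nu)=\nu(\xi_\nu^2)=\mathcal I(\nu_\psi).\tag{8}$$

**Step 3: concentration.** Let $A_0$ be traceless with $\|A_0\|_F\le1$. We may take $O$ to be Haar distributed on $SO(d)$ and independent of $\lambda$. Then $\mathbb E\sum_iB_{ii}^2=2\|A_0\|_F^2/(d+2)$, and all off-diagonal entries of $B$ have the same second moment. Therefore
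$$\mathbb E[Q\mid\lambda]=\|A_0\|_F^2\,\mathcal D_{\nu_X}(\xi_{\nu_X})+O(1/d).$$

The map $\nu\mapsto\mathcal D_\nu(\xi_\nu)$ is a triple integral of a bounded continuous kernel, so it is weakly continuous. The law $\nu_H$ leaves a fixed neighborhood of the semicircle law with probability $e^{-\Omega(d^2)}$ [AGZ10, Theorem 2.6.1].

Given $\lambda$, the variable $Q$ is bounded and is $C$-Lipschitz in $O$ for the Frobenius metric. By concentration on $SO(d)$ [AGZ10, Theorem 4.4.27], it exceeds its conditional mean by $\eta$ with probability at most $2e^{-c\eta^2d}$. Together with (8), this gives, uniformly in $A_0$,
$$\mathbb E\big(Q+2d^{-3/2}-m_1^2\big)_+\le\beta^2,\qquad\beta=e^{-cd},\tag{9}$$
for some $c>0$ and all large $d$.

**Step 4: the ROC function.** Let $\|A\|_F=1$, and write $A=A_0+aI/\sqrt d$ with $A_0$ traceless. Translating $(X,\zeta)$ by $rv$, where
$$v=\big(\sqrt{2/d}\,A_0,\ \sqrt2\,a\,d^{-3/4}\big),$$
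translates $W_\psi$ by $rA$. Let $S$ and $V$ be the first and second derivatives of $\varphi(X)+\zeta^2/2$ along $v$. By (7) and (9), $\mathbb E(V-m_1^2)_+\le\beta^2$.

The density has Gaussian tails and $V$ is bounded. Integration by parts therefore gives $\mathbb E[Sk(S)]=\mathbb E[Vk'(S)]$ for bounded $k$ with bounded continuous derivative.

Let $\gamma$ be standard normal. For $b\in\mathbb R$, set
$$k(x)=\int_0^\infty e^{-t}\,\mathbb P\big(e^{-t}x+m_1\sqrt{1-e^{-2t}}\,\gamma>b\big)\,dt .$$
This solves Stein's equation $xk-m_1^2k'=(x-b)_+-\mathbb E(m_1\gamma-b)_+$. Differentiating under the integral shows that $0\le k'\le1/m_1$. Hence
$$\mathbb E(S-b)_+\le\mathbb E(m_1\gamma-b)_++\beta^2/m_1.$$

For a test $\chi$ with values in $[0,1]$, let $p(r)=\mathbb E\chi(W_\psi+rA)$. Then
$$p'(r)=\mathbb E[S\chi(W_\psi+rA)]\le bp(r)+\mathbb E(S-b)_+ .$$
Choosing $b=m_1\Phi^{-1}(1-p)$ gives $p'\le m_1\phi(\Phi^{-1}(p))+\beta^2/m_1$.

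Now $\phi(\Phi^{-1}(p))\ge\min\{p,1-p\}/2$. So whenever $p\in[\beta,1-\beta]$ and $d$ is large,
$$\big(\Phi^{-1}(p)\big)'\le m_1+2\beta/m_1\le m .$$
Integrating over the part of the path where $p$ lies in this interval gives
$$p(r)\le\Phi\big(\Phi^{-1}(\max\{p(0),\beta\})+mr\big)+\beta\qquad(r\ge0).$$
This is the theorem for the shift $rA$. ∎

## B Proof of Theorem 3.4

The tests are spectral versions of tracing attacks [DSS+15]. For a unit vector $u$, define the law $\nu_{X,u}$ by $\nu_{X,u}(f)=u^Tf(X)u$. For $f\in C_c^\infty$ and $Y=X+tuu^T$,
$$\nu_{Y,u}(f)=\nu_{X,u}(f)+t\,\mathcal D_{\nu_{X,u}}(f)+O_f(t^2),\qquad|\operatorname{tr}f(Y)-\operatorname{tr}f(X)|\le|t|\,\|f'\|_\infty.\tag{10}$$
The remainder is uniform in $X$, $u$ and $d$. To see this, write $f(X)=\int\hat f(s)e^{isX}ds$ and apply Duhamel's formula twice.

Below, $u$ is uniform on the sphere and independent of $Z_d$ unless stated otherwise. The privacy inequalities hold for each fixed $u$, so they also hold for tests that see $u$.

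### B.1 Part (a)

Fix a countable family $\mathcal F\subset C_c^\infty$ that is dense in the uniform $C^1$ norm. For $f\in\mathcal F$, put
$$S_f(Y,u)=\sqrt{d/2}\,\big(\nu_{Y,u}(f)-\nu_Y(f)\big).$$
Write $u$ as a normalized Gaussian vector and apply the Lindeberg theorem conditionally on $X_d$. This shows that $\big(\nu_{X_d},(S_f(X_d,u))_f\big)$ converges in law to $(\nu,(\Gamma_f)_f)$. Given $\nu$, the process $\Gamma$ is centered Gaussian with covariance $\operatorname{Cov}_\nu(f_1,f_2)$. In particular, $\nu_{X_d,u}$ has the same limit as $\nu_{X_d}$.

Let $Y_d=X_d+\sqrt{2/d}\,uu^T$. By (10), $\big(\nu_{Y_d},(S_f(Y_d,u))_f\big)$ converges in law to $\big(\nu,(\Gamma_f+\mathcal D_\nu(f))_f\big)$.

The $(\varepsilon,\delta)$ inequality can be checked on continuous $[0,1]$-valued tests, so it passes to these limits. In the limit, $\nu$ is observed and has the same law under both hypotheses. Given $\nu$, coordinate $f$ is a Gaussian shift with noise multiplier $\sqrt{\operatorname{Var}_\nu f}/|\mathcal D_\nu(f)|$. By Lemma 2.1, the infimum of these multipliers is $\mathcal I(\nu)^{-1/2}$. Choosing a nearly best $f$ for each $\nu$ proves (a). ∎

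### B.2 Tests with small error probabilities

The remaining parts use rare directions $u$. We find them with the Gaussian tilt used for rank-one spherical integrals [GM05].

Fix a law $\nu_0$ in the support of the distribution of $\nu$, and fix $h\in C_c^\infty$. We consider two regimes for a parameter $\theta=\theta_d$, and write $L=d\theta^2$.

- In the *moderate* regime, $\theta\to0$ and $L\to\infty$. Put $w=1$, $K=\frac14\operatorname{Var}_{\nu_0}h$ and $J=\frac12\mathcal D_{\nu_0}(h)$.
- In the *large* regime, $\theta=1$ and $\max h<1$. Let $w$ be the weight for $\nu_0$ proportional to $1/(1-h)$. Put $K=-\frac12\nu_0(\log w)$ and $J=\frac12\mathcal D_{\nu_0}(w)$.

Every weight for $\nu_0$ arises from some $h$ in the large regime.

**Lemma B.1.** *There is $C=C(h)$ with the following property. For fixed $r\ne0$ and $t=(r+o(1))\theta$, there are events $E_d$ such that, for large $d$,*
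$$\mathbb P\big((X_d,u)\in E_d\big)\le e^{-L(K+rJ-Cr^2)},\qquad\mathbb P\big((X_d+tuu^T,u)\in E_d\big)\ge e^{-L(K+r^2)}.$$

*Proof.* The direction of a centered Gaussian vector with covariance $(I-\theta h(Y))^{-1}$ has density
$$q(u\mid Y)=\det(I-\theta h(Y))^{1/2}\,\big(1-\theta u^Th(Y)u\big)^{-d/2}$$
with respect to the uniform measure. Let $E_d=\{(Y,u):\log q(u\mid Y)\ge L(K+rJ-Cr^2)\}$. The first bound is Markov's inequality.

For the second, first take deterministic matrices $X$ with $\nu_X\to\nu_0$, and draw $u$ from $q(\cdot\mid X)$. Put $v=1/(1-\theta h)$. Chebyshev's inequality for the underlying Gaussian vector shows that $\nu_{X,u}\to w\nu_0$ in probability, and that
$$1-\theta u^Th(X)u=1/\nu_X(v)+O_P(\theta/\sqrt d).$$
Consequently,
$$\log q(u\mid X)=\tfrac d2\big(\log\nu_X(v)-\nu_X(\log v)\big)+O_P(\sqrt L)=L(K+o_P(1)).\tag{11}$$

Now replace $X$ by $Y=X+tuu^T$. By (10), the log-determinant changes by $O(\theta|t|)=o(L)$. For the other factor, use (10) and $-\log(1-x)\ge x$. This gives
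$$\log\frac{q(u\mid Y)}{q(u\mid X)}\ge\frac{d\theta}2\cdot\frac{t\,\mathcal D_{\nu_{X,u}}(h)-O_h(t^2)}{1-\theta u^Th(X)u}-o(L)\ge L\big(rJ-O_h(r^2)-o_P(1)\big).$$
In the large regime, the last step uses $v^{[1]}(x,y)=v(x)v(y)h^{[1]}(x,y)$.

Take $C$ large enough. Then, with tilted probability tending to one, $(Y,u)\in E_d$ and, by (11), $q(u\mid X)\le e^{L(K+r^2/2)}$. Under the uniform measure, $(Y,u)\in E_d$ therefore has probability at least $\frac12e^{-L(K+r^2/2)}$.

This holds along every sequence with $\nu_X\to\nu_0$. So it holds for all large $d$ and all $X$ with $\nu_X$ in some open neighborhood of $\nu_0$. The probability that $\nu_{X_d}$ lies in that neighborhood is bounded away from zero. Since $L\to\infty$, the second bound follows. ∎

### B.3 Parts (b), (c) and (d)

It suffices to prove each conclusion for every $\nu_0$ in the support of the distribution of $\nu$.

For (b), take $\theta=2\sqrt{k_d/d}$. For (c), take $\theta=1$. In both cases $s_d=d\theta/(2\varepsilon)$. Shift $Z_d$ by $\operatorname{sgn}(r)\,n\,uu^T$, where $n=\lfloor|r|L/(2\varepsilon)\rfloor$. This corresponds to $t=(r+o(1))\theta$. Iterating the privacy inequality $n$ times and applying Lemma B.1 gives
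$$e^{-L(K+r^2)}\le e^{|r|L/2}\big(e^{-L(K+rJ-Cr^2)}+n\delta_d\big).$$

If $K<\liminf k_d/L$ and $|r|$ is small, the term containing $\delta_d$ is negligible compared with the left side. Hence $rJ\le|r|/2+(C+1)r^2$. Letting $r\to0$ from both sides gives $|J|\le1/2$.

In (b) we have $k_d/L=1/4$. So $|\mathcal D_{\nu_0}(h)|\le1$ whenever $\operatorname{Var}_{\nu_0}h<1$, and Lemma 2.1 gives $\mathcal I(\nu_0)\le1$. In (c) there is no restriction on $K$, so $|\mathcal D_{\nu_0}(w)|\le1$ for every weight.

For (d), take $\theta=1$ and $n=\lfloor|r|s_d\rfloor$. Suppose an event has probability at most $e^{-a}$ before the shift. Hölder's inequality, optimized over the Rényi order, bounds its probability after the shift by $\exp\big(-(\sqrt a-n\mu/\sqrt2)_+^2\big)$. Since $n\mu/\sqrt2\le|r|\sqrt d/2$, Lemma B.1 gives
$$K+rJ-Cr^2\le\big(\sqrt{K+r^2}+|r|/2\big)^2 .$$
Letting $r\to0$ from both sides gives $J^2\le K$, which is (d). ∎

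**Remark B.2** (Dataset size). For fixed $\delta$, Theorem 1.2 remains true if datasets have at most $2n$ records, provided that $n/d^2\to\infty$.

To see this, let $D$ consist of independent uniform unit vectors, with size uniform on $\{n+1,\dots,2n\}$. Let $u$ be a uniformly chosen record, and let $D^-$ be $D$ without $u$. Write $Z$ and $Z^-$ for the errors of $M$ on $D$ and $D^-$. Their laws are within total variation distance $1/n$. The pairs $(Z^-,u)$ and $(Z+uu^T,u)$ satisfy the $(\varepsilon,\delta)$ inequality, and $u$ is independent of $Z^-$.

Given $(D,Z)$, the vector $u$ follows the empirical law of $D$. For fixed $j$, intersections of $j$ sets of the form $\{u:u^TBu\le b\}$ have VC dimension $O(d^2)$. On these sets, the empirical and uniform laws differ by at most $O_P(d/\sqrt n)=o_P(1)$. Hence the statistics $S_f$ have the same joint limit as for an independent $u$, and Section B.1 applies unchanged.

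Conversely, releasing each record with probability $\delta$ is $(0,\delta)$-DP. After rescaling, it gives Frobenius error at most $\sqrt{2n/\delta}$. When $n=o(d^2)$, this is below the order $d$ given by Theorem 1.2.

## C Proofs of the Lemmas

*Proof of Lemma 2.1.* For $\eta>0$, write $g_\nu(x+i\eta)=\frac12k_\eta(x)-i\pi\rho_\eta(x)$. Then $\rho_\eta=P_\eta*\nu$, where $P_\eta$ is the Poisson kernel. The square and the cube of $g_\nu(\cdot+i\eta)$ lie in the Hardy space $H^1$, so both integrate to zero. Taking imaginary parts gives
$$\int k_\eta\rho_\eta=0,\qquad\int k_\eta^2\rho_\eta=\frac{4\pi^2}3\int\rho_\eta^3.\tag{12}$$

Also $k_\eta(x)=2\,\mathrm{p.v.}\!\int\rho_\eta(y)\,dy/(x-y)$, so $\mathcal D_{\rho_\eta}(f)=\int fk_\eta\rho_\eta$. Cauchy–Schwarz, (12) and Young's inequality give $\mathcal D_{\rho_\eta}(f)^2\le\mathcal I(\nu)\operatorname{Var}_{\rho_\eta}f$. Letting $\eta\to0$ shows that the supremum in the lemma is at most $\mathcal I(\nu)$.

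Conversely, suppose the supremum is $S<\infty$. By the Riesz representation theorem, $\mathcal D_\nu(f)=\nu(f\xi)$ for some $\xi$ with $\nu(\xi^2)\le S$. By approximation, this extends to $f=1/(z-\cdot)$. Taking imaginary parts gives $k_\eta\rho_\eta=P_\eta*(\xi\nu)$, and Cauchy–Schwarz gives $\int k_\eta^2\rho_\eta\le S$. By (12) and weak compactness in $L^3$, the law $\nu$ has a density and $\mathcal I(\nu)\le S$. ∎

*Proof of Lemma 3.2.* For part 1, Fatou's lemma gives $\liminf a_{\nu_d}(\alpha)\ge a_\nu(\alpha)\ge a_{\nu'}(\alpha)$ for each $\alpha>0$. These functions are nonincreasing, and $a_{\nu'}$ extends continuously to $[0,1]$. Comparing on a finite grid gives $a_{\nu_d}\ge a_{\nu'}-o(1)$ uniformly. Now apply (3).

In part 2, the monotone functions $a_{\nu_d}$ converge pointwise on $[0,1]$ to the continuous function $a_\nu$. The convergence is therefore uniform, and (3) applies again.

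For part 3, condition $\nu$ on a large interval $[-R,R]$ and take the symmetric decreasing rearrangement of the density. The resulting law $\nu'$, with density $\rho$, has compact support. It satisfies $a_{\nu'}\le a_\nu$ and $\mathcal I(\nu')<(1+\eta)\mathcal I(\nu)$.

Let $\psi_*$ be the increasing map on $[-2,2]$ that carries the semicircle law to $\nu'$. It is continuous, and locally Lipschitz in the interior, so it is absolutely continuous. Almost everywhere $\psi_*'=\mathrm{sc}/\rho(\psi_*)$, and hence
$$\mathcal I(\nu')=\frac{4\pi^2}3\int_{-2}^2\frac{\mathrm{sc}^3}{(\psi_*')^2}.$$
The same formula holds for $\nu_\psi$ when $\psi$ is admissible.

Let $\psi(0)=0$, and let $\psi'$ be a mollification of $\eta/8+\psi_*'\mathbf 1_{[-2,2]}$. Then $\psi$ is admissible. For a fine enough mollification, dominated convergence gives $\mathcal I(\nu_\psi)\le(1+\eta)\mathcal I(\nu)$, and $|\psi-\psi_*|\le\eta/2$ on $[-2,2]$. So $a_{\nu_\psi}\le a_{\nu'}+\eta/2$. Part 1 and (3) finish the proof. ∎

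*Proof of Lemma 3.3.* We may assume that $M$ outputs symmetric matrices, since symmetrizing does not increase the error. Let $u_1,u_2,\dots$ be dense in the unit sphere. Let $D_m$ contain $u_1,\dots,u_m$ with independent multiplicities, each uniform on $\{1,\dots,m\}$.

Put $Z_m=M(D_m)-\Sigma(D_m)$. Since $\mathbb E N(Z_m)\le\mathrm{err}_N(M)$, a subsequence converges in law to some $Z$ obeying the same bound.

Fix $j$ and $n\ge1$. Let $D_m'$ be $D_m$ with $n$ more copies of $u_j$, and put $Z_m'=M(D_m')-\Sigma(D_m)$. For $m\ge j$, the laws of $D_m$ and $D_m'$ are within total variation distance $n/m$. Hence $Z_m'$ converges in law to $Z+nu_ju_j^T$.

Given $D_m$, the pair $(Z_m,Z_m')$ satisfies the privacy bound for datasets at distance $n$, in both orders. Both the $(\varepsilon,\delta)$ inequality and upper bounds on Rényi divergences are preserved by mixtures and by weak limits [vEH14]. So the bound holds for $(Z,Z+nu_ju_j^T)$. A further weak limit extends it to every unit vector, and translation gives the negative shifts. ∎
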